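\documentclass[10pt,journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\I}{{\rm I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ssum}{S_{\rm sum}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Every Round Repeats the First: A Short Proof of the Privacy
Theorem for Adaptive Differentially Quantized Subspace Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive differentially quantized subspace perturbation (ADQSP) is a
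protocol of Li, Gundersen, Lopuha\"a-Zwakenberg and Heusdens for
privacy-preserving distributed average consensus. Their main theorem
says that, with large initial noise and a vanishing quantization cell,
the protocol reveals as much about an honest node as the sum of the data
in its honest component does, and no more. We give a short,
self-contained proof of all three bounds in that theorem. The proof rests
on two observations. After a publicly computable correction, the messages
of every round equal one fixed vector plus the current quantization
error. Moreover, the data of an honest component can be moved to a single
node without changing this vector, at the price of a shift in the initial
noise. The argument needs one corrupt node in the network rather than a
corrupt neighbor of every node. It also shows that the first upper bound
is attained, and it replaces the large-noise limit by an explicit bound
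of optimal order.
\end{abstract}

\section{Introduction}

Many tasks in sensor networks and decentralized learning come down to
averaging numbers that are held by different devices. When these numbers
are sensitive, one needs a protocol that computes the average, together
with a proof that its messages disclose little else. Such proofs tend to
be long for iterative protocols, because the adversary sees many
correlated rounds and each quantization error affects all later rounds.

Information-theoretical protocols are mostly of two kinds. Those based on
differential privacy (DP) protect a node against all the others, but
return an inexact average \cite{nozari}. Those based on secure multiparty
computation (SMPC) use noise that cancels; they return the exact average
and disclose the sum over each connected group of honest nodes
\cite{gkc}. Li, Gundersen, Lopuha\"a-Zwakenberg and Heusdens \cite{adqsp}
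connected the two kinds through ADQSP, which builds on subspace
perturbation \cite{subspace} and adaptive differential quantization
\cite{schellekens,adq}. Their main result \cite[Theorem~2]{adqsp} consists
of two upper bounds and one lower bound, which together show that ADQSP
can match the information loss of SMPC. Related analyses cover
asynchronous updates \cite{jordan}, federated learning \cite{yu} and
nonlinear aggregation \cite{nonlinear}. For the theorem itself, which
concerns the quantized protocol, we know of no proof other than the
original one.

\subsection{Paper contribution}
The protocol and the theorem are due to \cite{adqsp}. This paper adds the
following.
\begin{enumerate}
\item We prove each of the three bounds by a short direct argument
(Appendices~\ref{app.u1}--\ref{app.low}). One linear identity accounts for
all iterations. We import only textbook properties of entropy and mutual
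information, and we do not need the iteration to converge.
\item The same proof gives a stronger statement. The upper bounds hold for
every quantizer and every set of corrupt nodes, with an explicit error
term. The lower bound needs only one corrupt node, and it meets the first
upper bound.
\item The identity also yields the DP-type formula
\cite[Theorem~3]{adqsp} in a few lines.
\end{enumerate}
Section~\ref{sec.conn} says which ideas come from earlier work.

\subsection{Outline and Notation}
Section~\ref{sec.pre} fixes the model and Section~\ref{sec.prot} recalls
the protocol and derives the identity. Section~\ref{sec.main} states the
results, and Section~\ref{sec.conn} compares the proof with existing ones.
Section~\ref{sec.ex} works out an example and Section~\ref{sec.concl}
concludes. The proofs are in the appendices.

Vectors and matrices are bold and sets are calligraphic. The random
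variable with realization $x$ or $\bv x$ is written $X$. Logarithms are
natural.

\section{Preliminaries}\label{sec.pre}

\subsection{Privacy-preserving distributed average consensus}
The network is a finite connected undirected graph
$\mathcal G=(\cV,\cE)$. Each edge appears in $\cE$ in both orders, $(j,k)$
and $(k,j)$. Node $j$ has neighbor set $\cN_j$, degree $d_j$ and private
data $s_j\in\mathbb R$, and the nodes want the average of the $s_j$. The
nodes are numbered, and for $(j,k)\in\cE$ we put $B_{j|k}=1$ if $j<k$ and
$B_{j|k}=-1$ otherwise.

\subsection{Adversary model}
The adversary reads all unencrypted messages and everything held by a set
$\cV_c$ of corrupt nodes, which follow the protocol. Let $\cE_c$ be the
set of pairs in $\cE$ with at least one corrupt end.

Throughout, $i$ is a fixed honest (that is, not corrupt) node, and $\cH$
is its connected component in the subgraph of honest nodes. This set is
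called $\cV_{h,1}$ in \cite{adqsp}. Let $\cE_\cH$ be the set of pairs in
$\cE$ with both ends in $\cH$, let $\dist$ be the distance in the graph
$(\cH,\cE_\cH)$, and put
\[
  \Ssum=\sum_{j\in\cH}S_j .
\]
Every neighbor of a node in $\cH$ is either in $\cH$ or corrupt.

\subsection{Privacy metric}
Information loss is measured by the mutual information
$\I(X;Y)={\rm KL}(P_{XY}\|P_X\otimes P_Y)\in[0,\infty]$. The SMPC benchmark
is $\I(S_i;\Ssum)$. We use the following standard facts \cite{pw}.
\begin{itemize}
\item[(F1)] Mutual information obeys the chain rule and the data
processing inequality. In particular, $\I(X;Y,R)=\I(X;Y)$ if $R$ is
independent of $(X,Y)$.
\item[(F2)] Differential entropy $h$ is subadditive. For scalar $Y$ we have
$h(Y)\le\frac12\log(2\pi e\Var Y)$, with equality for Gaussian $Y$.
\item[(F3)] On $\mathbb R^d$, the divergence ${\rm KL}$ is jointly lower
semicontinuous under weak convergence \cite{posner}. Hence, if $Y_T\to Y$
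in probability, then $\liminf_T\I(X;Y_T)\ge\I(X;Y)$.
\end{itemize}

\section{The ADQSP protocol}\label{sec.prot}

\subsection{Details of the protocol}
Fix $c>0$ and $\theta\in[0,1)$. For each neighbor $k$, node $j$ draws a
number $z_{j|k}^{(0)}$, which we call a \emph{mask}, and passes it to $k$
in encrypted form. Put $\hat{\bv z}^{(0)}=\bv z^{(0)}$. Round $t\ge1$
computes, for all $j\in\cV$ and $k\in\cN_j$,
\begin{align}
  x_j^{(t)}&=\frac{s_j-\sum_{k\in\cN_j}B_{j|k}\hat z_{j|k}^{(t-1)}}{1+cd_j},
  \label{eq:x}\\
  \Delta z_{k|j}^{(t)}&=(1-\theta)\big(\hat z_{j|k}^{(t-1)}
     -\hat z_{k|j}^{(t-1)}+2cB_{j|k}x_j^{(t)}\big),
  \label{eq:dz}\\
  \Delta\hat{\bv z}^{(t)}&=Q^{(t)}(\Delta\bv z^{(t)},\omega),
  \label{eq:q}\\
  \hat{\bv z}^{(t)}&=\hat{\bv z}^{(t-1)}+\Delta\hat{\bv z}^{(t)}.
  \label{eq:acc}
\end{align}
Node $j$ sends the \emph{message} $\Delta\hat z_{k|j}^{(t)}$ to $k$
unencrypted. Here $Q^{(t)}$ is the quantizer, which we allow to be any
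measurable map, and $\omega$ collects all of its randomness (the dither).
This is \cite[Algorithm~2]{adqsp} with the intermediate variable
$\bv z^{(t)}=\hat{\bv z}^{(t-1)}+\Delta\bv z^{(t)}$ eliminated. The
quantization error is
$\bv n^{(t)}=\Delta\hat{\bv z}^{(t)}-\Delta\bv z^{(t)}$.

\begin{assumption}\label{as.ind}
The data $S_j$, the masks $Z_{j|k}^{(0)}$ and the dither $\Omega$ are
mutually independent. The data have finite variances, and the masks are
Gaussian with mean zero and variance $\sigma_z^2>0$.
\end{assumption}

\begin{assumption}\label{as.q}
Every entry of $N^{(t)}$ has absolute value at most $\Delta^{(t)}/2$, where
$\Delta^{(t)}=\max\{\gamma^t\Delta^{(0)},\Delta_{\min}\}$ is the cell width
and $\gamma\in(0,1)$.
\end{assumption}

Both assumptions belong to the setting of \cite{adqsp}.\footnote{The formula
in \cite[Assumption~1]{adqsp} expresses pairwise independence, but the
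proofs there use mutual independence. Pairwise independence would allow
$S_i$ to be the exclusive or of two fair bits held by corrupt nodes.}
Finite variances are assumed there in Proposition~3 and Lemma~3. The
dithering model of \cite[Section~IV-C]{adqsp} takes the errors to be
uniform on $[-\Delta^{(t)}/2,\Delta^{(t)}/2]$, and so excludes quantizer
overload. Assumption~\ref{as.ind} is in force throughout. Our upper bounds
do not use Assumption~\ref{as.q}.

\subsection{Every round repeats the first}
Substituting \eqref{eq:x} into \eqref{eq:dz} gives
$\Delta\bv z^{(t)}=\bv M\bv s+\bv A\hat{\bv z}^{(t-1)}$, where the matrices
$\bv M$ and $\bv A$ depend only on $\mathcal G$, $c$ and $\theta$. Subtract
the case $t=1$ and use \eqref{eq:acc}:
\begin{equation}\label{eq:rep}
  \Delta\bv z^{(t)}=\Delta\bv z^{(1)}
     +\bv A\sum_{\tau=1}^{t-1}\Delta\hat{\bv z}^{(\tau)} .
\end{equation}
The last term involves only earlier messages. An eavesdropper can
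therefore remove it and obtain
\begin{equation}\label{eq:y}
  \bv y^{(t)}:=\Delta\hat{\bv z}^{(t)}
     -\bv A\sum_{\tau=1}^{t-1}\Delta\hat{\bv z}^{(\tau)}
  =\Delta\bv z^{(1)}+\bv n^{(t)} .
\end{equation}
So each round is one more noisy look at the vector $\Delta\bv z^{(1)}$.
Nothing else about the iteration will be needed.

\section{Information-theoretical analysis of ADQSP}\label{sec.main}

\subsection{Individual privacy}
The adversary's initial knowledge and its view after $T\le\infty$ rounds
are
\begin{align*}
  K&=\big(\{S_j\}_{j\in\cV_c},\{Z_{j|k}^{(0)}\}_{(j,k)\in\cE_c}\big),\\
  \cO_T&=\big(K,\{\Delta\hat Z^{(t)}\}_{1\le t\le T}\big).
\end{align*}
The latter is the view $\cO_{{\rm ADQSP},\cV_c}$ of \cite{adqsp}. For
$j\in\cH$ and for $(j,k)\in\cE$, respectively, define
\[
  U_j=S_j-\sum_{k\in\cN_j\cap\cH}B_{j|k}Z_{j|k}^{(0)},\qquad
  D_{j|k}=Z_{j|k}^{(0)}-Z_{k|j}^{(0)} .
\]
The first upper bound of \cite{adqsp} is expressed through
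\[
  W=\big(\{U_j\}_{j\in\cH},\{D_{j|k}\}_{(j,k)\in\cE_\cH}\big).
\]
In this notation, the first round of \eqref{eq:x} for $j\in\cH$ and of
\eqref{eq:dz} for $(j,k)\in\cE$ reads
\begin{align}
  (1+cd_j)X_j^{(1)}&=U_j-\sum_{k\in\cN_j\cap\cV_c}B_{j|k}Z_{j|k}^{(0)},
  \label{eq:x1}\\
  \Delta Z_{k|j}^{(1)}&=(1-\theta)\big(D_{j|k}+2cB_{j|k}X_j^{(1)}\big).
  \label{eq:dz1}
\end{align}

\subsection{ADQSP matches SMPC when $\Delta_{\min}=0$}

\begin{theorem}\label{thm:main}
(Bounds on the information loss of ADQSP.)
For every quantizer and every $T\le\infty$,
\begin{align}
  \I(S_i;\cO_T)&\le\I(S_i;W)\label{eq:u1}\\
  &\le\I(S_i;\Ssum)
     +\frac1{\sigma_z^2}\sum_{l\in\cH}\dist(l,i)\Var S_l .\label{eq:u2}
\end{align}
If Assumption~\ref{as.q} holds with $\Delta_{\min}=0$ and at least one node
is corrupt, then
\begin{equation}\label{eq:low}
\begin{split}
  \lim_{T\to\infty}\I(S_i;\cO_T)=\I(S_i;\cO_\infty)&=\I(S_i;W)\\
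  &\ge\I(S_i;\Ssum).
\end{split}
\end{equation}
\end{theorem}
\begin{proof}
Appendices~\ref{app.u1}, \ref{app.u2} and \ref{app.low} prove
\eqref{eq:u1}, \eqref{eq:u2} and \eqref{eq:low}, in this order.
\end{proof}

Theorem~\ref{thm:main} contains all of \cite[Theorem~2]{adqsp}. The first
upper bound there is \eqref{eq:u1}, the second is the limit
$\sigma_z^2\to\infty$ of \eqref{eq:u2}, and the lower bound is part of
\eqref{eq:low}. The hypothesis made there, that every node has a corrupt
neighbor, implies $\cV_c\neq\emptyset$.

\subsection{ADQSP against a coalition of all other nodes}
Identity \eqref{eq:y} also gives \cite[Theorem~3]{adqsp}, which describes
the DP-type regime.

\begin{proposition}\label{prop:dp}
(Information loss when $\cV_c=\cV\setminus\{i\}$.)
Suppose that $i$ is the only honest node, and that the errors
$N_{k|j}^{(t)}$ are mutually independent and jointly independent of the
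data and the masks. Put $c_{i,k}=(1+cd_i)/(2c(1-\theta)B_{i|k})$. Then, for
$T\le\infty$,
\[
  \I(S_i;\cO_T)
  =\I\big(S_i;\{S_i+c_{i,k}N_{k|i}^{(t)}\}_{k\in\cN_i,\,1\le t\le T}\big).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app.dp}.
\end{proof}

\begin{remark}
If the errors are centered, uniformly bounded and independent across
rounds, then $\frac1T\sum_{t\le T}Y^{(t)}\to\Delta Z^{(1)}$ in probability.
This average can replace $Y^{(T)}$ in Appendix~\ref{app.low}, so
\eqref{eq:low} then holds for $\Delta_{\min}>0$ as well. In that model,
quantization adds protection only when the number of rounds is limited.
\end{remark}

\section{Connection to existing proofs}\label{sec.conn}

\subsection{The original proof}
The vector $W$, and the plan of recovering $\Ssum$ from noisy copies of its
entries, are taken from \cite{adqsp}. A differenced form of \eqref{eq:rep}
appears in Appendix~K of that paper, where it serves the DP-type formula.
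The main theorem is proved there in Appendices~E, H, I and~J, and the
present proof differs as follows.
\begin{enumerate}
\item For \eqref{eq:u1}, the original proof passes to unquantized
differences, derives a recursion for them, and transforms the view in a
six-step chain that uses the corrupt neighbors. We only check that the view
is a function of $W$ and of independent randomness. Since \eqref{eq:rep}
holds for the quantized iteration itself, the feedback of quantization
errors needs no separate treatment.
\item For \eqref{eq:u2}, the original proof combines a Markov chain lemma
for perfectly hiding masks with a lemma on asymptotic independence, and
applies the former in the limit. We replace both lemmas by one change of
variables at finite $\sigma_z$, so no interchange of limits arises.
\item For \eqref{eq:low}, the original proof uses six auxiliary formulas,
treats honest and corrupt neighbors separately, and follows the error terms
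through a four-step chain. We decode the noiseless first round, and
\eqref{eq:y} takes care of the errors.
\end{enumerate}

\subsection{Related arguments}
Gaussian masks that cancel in pairs were analyzed before ADQSP, for
protocols that mask the inputs once and then aggregate them. Gupta, Gade,
Chopra and Vaidya \cite{ggcv} obtain a divergence bound inversely
proportional to the mask variance, using degenerate Gaussian densities and
the pseudoinverse of the graph Laplacian. Sabater, Bellet and Ramon
\cite{gopa} prove DP guarantees by absorbing a change of one input into the
masks along a spanning tree. Appendix~\ref{app.u2} adapts the latter idea.
It moves all the inputs to node $i$ at once, which leaves only independent
scalar Gaussian channels. Finally, Yu \emph{et al.} \cite{yu} note in the
setting of federated learning that one corrupt node can expose the iterates
of all nodes. They argue from convergence to consensus, whereas
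Appendix~\ref{app.low} adds the two directions of an edge.

\section{A closed-form example}\label{sec.ex}
Two adjacent honest nodes, a case simulated in \cite{adqsp}, show that the
error term in \eqref{eq:u2} is sharp. Let $\cH=\{1,2\}$ and $i=1$, and let
$S_1,S_2$ be Gaussian with variances $v_1,v_2>0$. Put
$\bar Z=(Z_{1|2}^{(0)}+Z_{2|1}^{(0)})/2$. Then $W$ is in linear bijection
with $(\Ssum,S_1-\bar Z,D_{1|2})$, and $D_{1|2}$ is independent of
$(S_1,S_2,\bar Z)$. Given $\Ssum$, the variable $S_1$ is Gaussian with
variance $v_1v_2/(v_1+v_2)$. As $\Var\bar Z=\sigma_z^2/2$,
\[
  \I(S_1;W)-\I(S_1;\Ssum)
  =\frac12\log\Big(1+\frac{2v_1v_2}{(v_1+v_2)\sigma_z^2}\Big).
\]
The error term in \eqref{eq:u2} is $v_2/\sigma_z^2$. As
$\sigma_z\to\infty$, the ratio of the two quantities tends to
$v_1/(v_1+v_2)$, which can be arbitrarily close to one. So neither the
order $\sigma_z^{-2}$ nor the constant factor can be improved in general.

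\section{Conclusion}\label{sec.concl}
To an adversary, a run of ADQSP is a sequence of noisy copies of one
vector. That vector determines the sum over each honest component, and it
depends on the remaining data of the component only through a shift of the
masks. These facts give the privacy theorem of \cite{adqsp} under a weaker
hypothesis and with an explicit rate.

\appendices

\section{Proof of \eqref{eq:u1} in Theorem~\ref{thm:main}}\label{app.u1}
\begin{proof}
Let $R$ consist of the dither, the data $S_j$ with $j\notin\cH$, and the
masks $Z_{j|k}^{(0)}$ with $(j,k)\notin\cE_\cH$. Then $R$ contains $K$ and
is independent of $(S_i,W)$.

Every $X_j^{(1)}$ is a function of $(W,R)$, by \eqref{eq:x1} if $j\in\cH$
and by \eqref{eq:x} otherwise. Every $D_{j|k}$ is an entry of $W$ or a
function of $R$. By \eqref{eq:dz1}, $\Delta Z^{(1)}$ is therefore a
function of $(W,R)$. By \eqref{eq:rep} and \eqref{eq:q}, the messages of
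each round are determined by $\Delta Z^{(1)}$, the earlier messages and the
dither. So $\cO_T$ is a function of $(W,R)$ by induction, and (F1) gives
\[
  \I(S_i;\cO_T)\le\I(S_i;W,R)=\I(S_i;W).\qedhere
\]
\end{proof}

\section{Proof of \eqref{eq:u2} in Theorem~\ref{thm:main}}\label{app.u2}
\begin{proof}
For $(j,k)\in\cE_\cH$, \emph{moving an amount $a$ from $j$ to $k$} means
subtracting $a$ from $S_j$, adding $a$ to $S_k$, and subtracting $B_{j|k}a$
from both $Z_{j|k}^{(0)}$ and $Z_{k|j}^{(0)}$. This preserves $D_{j|k}$. It
also preserves $U_j$ and $U_k$, because $B_{j|k}^2=1$ and
$B_{k|j}B_{j|k}=-1$. Hence it preserves $W$.

For every $l\in\cH$, move the original amount $S_l$ from $l$ to $i$ along a
fixed shortest path in $\cH$. Afterwards node $i$ holds $\Ssum$ and the
other nodes of $\cH$ hold zero. The mask vector
$Z=\{Z_{j|k}^{(0)}\}_{(j,k)\in\cE_\cH}$ has become $Z-F$, where $F_{j|k}$
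is a signed sum of those $S_l$ whose path uses the edge $\{j,k\}$. Since
$W$ has not changed, it is a function of $(\Ssum,Z-F)$. By (F1),
\begin{align*}
  \I(S_i;W)&\le\I(S_i;\Ssum)+\I(S_i;Z-F\mid\Ssum)\\
  &\le\I(S_i;\Ssum)+\I(S_i,\Ssum;Z-F)\\
  &\le\I(S_i;\Ssum)+\I(F;Z-F).
\end{align*}
The last step holds because $Z$ is independent of the data, so that
$(S_i,\Ssum)\to F\to Z-F$ is a Markov chain. By (F2),
\begin{align}
  \I(F;Z-F)&=h(Z-F)-h(Z)\nonumber\\
  &\le\sum_{(j,k)\in\cE_\cH}
     \big[h(Z_{j|k}^{(0)}-F_{j|k})-h(Z_{j|k}^{(0)})\big]\label{eq:scalar}\\
  &\le\sum_{(j,k)\in\cE_\cH}
     \frac12\log\Big(1+\frac{\Var F_{j|k}}{\sigma_z^2}\Big).\nonumber
\end{align}
The data are independent and $S_l$ occurs in $2\dist(l,i)$ entries of $F$,
so the variances $\Var F_{j|k}$ add up to
$2\sum_{l\in\cH}\dist(l,i)\Var S_l$. Now $\log(1+u)\le u$ gives
\eqref{eq:u2}.
\end{proof}

\begin{remark}
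A footnote in \cite{adqsp} lets the nodes choose other mask distributions.
Our proof of Theorem~\ref{thm:main} uses Gaussianity only after
\eqref{eq:scalar}. Suppose that a mask equals $\sigma G$, where $G$ has a
fixed law with finite variance and finite differential entropy. Its term in
\eqref{eq:scalar} is $h(G-F_{j|k}/\sigma)-h(G)\ge0$. With $\Phi$ the
standard Gaussian law, we have
$h(Y)=\frac12\log2\pi+\frac12\mathbb E Y^2-{\rm KL}(P_Y\|\Phi)$. The second
moments converge as $\sigma\to\infty$, so the term tends to zero by (F3).
The limiting upper bound $\I(S_i;\Ssum)$ thus holds for such masks too,
with a separate law and scale for each.
\end{remark}

\section{Proof of \eqref{eq:low} in Theorem~\ref{thm:main}}\label{app.low}
\begin{proof}
Adding \eqref{eq:dz1} for the two directions of an edge gives
\[
  \Delta Z_{k|j}^{(1)}+\Delta Z_{j|k}^{(1)}
  =2c(1-\theta)B_{j|k}\big(X_j^{(1)}-X_k^{(1)}\big).
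\]
By \eqref{eq:x}, $K$ determines $X_j^{(1)}$ at a corrupt node $j$. Since
$\mathcal G$ is connected, $(K,\Delta Z^{(1)})$ determines $X_j^{(1)}$ at
every node. It then determines the $U_j$ by \eqref{eq:x1} and the $D_{j|k}$
by \eqref{eq:dz1}. All these steps are linear, so $W=L(K,\Delta Z^{(1)})$
for a fixed linear map $L$.

By \eqref{eq:y}, the view $\cO_T$ determines
\[
  L(K,Y^{(T)})=W+L(0,N^{(T)}).
\]
This tends to $W$, because the entries of $N^{(T)}$ are bounded by
$\gamma^T\Delta^{(0)}/2$. So (F1) and (F3) give
$\liminf_T\I(S_i;\cO_T)\ge\I(S_i;W)$. On the other hand,
$\I(S_i;\cO_T)\le\I(S_i;\cO_\infty)\le\I(S_i;W)$ by \eqref{eq:u1}. This
proves the two equalities. The inequality follows from (F1) and
\[
  \Ssum=\sum_{j\in\cH}U_j+\sum_{(j,k)\in\cE_\cH,\ j<k}D_{j|k}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:dp}}\label{app.dp}
\begin{proof}
The definition \eqref{eq:y} can be solved for the messages round by round,
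so $\cO_T$ is in bijection with $(K,\{Y^{(t)}\}_{t\le T})$. Here $K$
contains all masks and all data except $S_i$. Subtract from
$Y_{k|j}^{(t)}=\Delta Z_{k|j}^{(1)}+N_{k|j}^{(t)}$ the terms that involve
$K$. By \eqref{eq:x} and \eqref{eq:dz1}, what remains is
$S_i/c_{i,k}+N_{k|i}^{(t)}$ if $j=i$, and $N_{k|j}^{(t)}$ if $j\ne i$. The
errors with $j\neq i$, together with $K$, are independent of
$(S_i,\{N_{k|i}^{(t)}\}_{k,t})$, and (F1) lets us drop them. Multiplying
the other entries by $c_{i,k}$ gives the claim.
\end{proof}

\end{document}
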